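# INDEPENDENT FLOWS GIVE SQUARE-ROOT REGRET IN CONGESTION-AWARE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study routing in a network whose congestion functions must be learned from noisy travel times. With adversarial flows and Lipschitz congestion functions, the regret after $T$ steps is of order $T^{2/3}$. We ask what happens when the flows on different edges fluctuate independently.

We show that arbitrary nondecreasing congestion functions, even discontinuous ones, are then as easy to route on as constant costs. Suppose there are $m$ edges, routes have at most $k$ edges, and on each step an adversary secretly chooses flow densities whose logarithms are $\phi$-Lipschitz. The minimax regret is $\tilde\Theta(\sqrt{km\phi T})$, and a polynomial-time algorithm attains it. We also obtain $\sqrt T$ regret when the densities are merely bounded, and, for uniform flows, when only the total time of each trip is observed.

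## 1 INTRODUCTION

A navigation service can see how much traffic is on each road, but it learns how traffic translates into delay only from the cars it routes. The paper *Robust Learning for Congestion-Aware Routing* (henceforth RLCAR) models this as an online learning problem. It gives an algorithm with regret $\tilde O(mT^{2/3})$ for nondecreasing Lipschitz congestion functions and adversarial flows, and conjectures that regret $\sqrt T$ is impossible.

The experiments in RLCAR take place in a different regime: each edge receives its own independent, uniformly random flow. What is the optimal regret there? One might expect $T^{2/3}$ again. Random flows do not improve the $T^{-1/3}$ rate for estimating a monotone function. Moreover, $T^{2/3}$ is known to be optimal when two parallel edges share one uniformly random flow (Chatterjee & Sen, 2021).

In this paper, we show that the answer is $\sqrt T$, with the same dependence on the size of the network as for constant edge costs. The rate $\sqrt T$ persists when an adversary controls the flows up to small independent perturbations. No smoothness of the congestion functions is needed.

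### 1.1 MODEL

We are given a directed graph with $m$ edges, possibly parallel. Each edge $e$ has an unknown nondecreasing function $f_e:[0,1]\to[0,1]$. Step $t=1,\dots,T$ proceeds as follows.

1. An adversary, who knows the functions and the history, picks a source, a destination, and a distribution $\nu_e^t$ on $[0,1]$ for each edge. Let $P_t\neq\emptyset$ be the set of simple source–destination paths with at most $k$ edges. Here $k\le m$, and $k=m$ imposes no restriction.
2. Flows $x_e^t\sim\nu_e^t$ are drawn independently across edges.
3. The algorithm sees $P_t$ and the flows, but not the distributions, and selects $p_t\in P_t$.
4. It observes $c_e^t=f_e(x_e^t)+\eta_e^t$ for each $e\in p_t$. The noise lies in $[-1,1]$ and has mean zero given the history, the flows and $p_t$. It may be correlated across edges.

Let $c_t=\sum_{e\in p_t}f_e(x_e^t)$ and $c_t^*=\min_{p\in P_t}\sum_{e\in p}f_e(x_e^t)$. The regret is $R_T=\sum_{t\le T}\mathbb E[c_t-c_t^*]$. We assume $T$ is known, which the usual doubling argument makes harmless, and write $\Lambda=\ln(4mT)$.

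We consider two restrictions on the adversary, each with an integer parameter $\phi\ge1$.

- The flows are **$\phi$-smooth** if each $\nu_e^t$ has a density whose logarithm is $\phi$-Lipschitz. Uniform flows are $1$-smooth. Adversarial nominal flows plus Laplace noise of scale $1/\phi$, conditioned to lie in $[0,1]$, are $\phi$-smooth.
- The flows are **$\phi$-bounded** if there are fixed atomless probability measures $\mu_e$ with $\nu_e^t\le\phi\mu_e$ for all $t$. This covers uniform noise on a window of width $1/\phi$. With $\phi=1$ it covers any fixed atomless flow distributions.

The nominal flows can be correlated in any way, for instance by rush hour. Only the fluctuations must be independent.

### 1.2 OUR CONTRIBUTION

Our main theorem concerns smooth flows.

**Theorem 1.1.** *For $\phi$-smooth flows, Algorithm 1 runs in polynomial time and has regret*
$$R_T=O\big(\Lambda^2\sqrt{km\phi T}\big).$$

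A simpler algorithm handles bounded flows.

**Theorem 1.2.** *For $\phi$-bounded flows, Algorithm 2 has regret $O(\Lambda^{3/2}m\sqrt{k\phi T})$. It needs to know neither $\phi$ nor the measures $\mu_e$.*

Up to logarithms, Theorem 1.1 is optimal in all four parameters, and Theorem 1.2 is optimal within a factor $\sqrt k$. In particular, the two models have different dependence on $m$.

**Theorem 1.3.** *Let $m\ge2k$. There is a network with at most $m$ edges on which every algorithm suffers the following regret for some $3$-Lipschitz congestion functions:*

*(a) $\Omega(\sqrt{km\phi T/\Lambda})$ for $\phi$-smooth flows, if $T\ge(m/k)\phi^3$;*

*(b) $\Omega(m\sqrt{\phi T})$ for $\phi$-bounded flows, if $\phi\ge2$ and $T\ge(m/k)^4\phi^3$.*

Finally, the rate $\sqrt T$ does not depend on seeing individual edge times.

**Theorem 1.4.** *Suppose the flows are uniform and only the trip time $Y_t=\sum_{e\in p_t}c_e^t$ is observed. There is an algorithm with regret $O(\Lambda^{7/2}k^{3/2}m\sqrt T)$.*

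### 1.3 RELATED WORK

**Comparison with contextual bandits.** For constant edge costs, the minimax regret is $\tilde\Theta(\sqrt{kmT})$ (Kveton et al., 2015). Theorem 1.1 extends this rate to all monotone functions.

Both of our structural assumptions are needed. Chatterjee & Sen (2021), the closest work on monotone rewards, prove a rate of $\tilde\Theta(T^{2/3})$ for two arms with a shared context, so monotonicity alone is not enough. For Lipschitz rewards, the exponent $2/3$ is optimal unless a margin condition makes near-ties rare (Rigollet & Zeevi, 2010). Those hard instances have one constant arm, so independence alone is not enough either. We assume no margin condition.

**Comparison with learning product distributions.** Agarwal et al. (2024) obtain $\sqrt T$ regret for stochastic optimization with independent inputs, using optimism in first-order stochastic dominance. Their results were sharpened and extended by Zhuo & Nagarajan (2026), Hu & Ghuge (2026), and Harada et al. (2026). In that setting, the objective is a known function of the inputs and their distribution is fixed. Here the map from flow to cost is unknown and the distributions change adversarially. Rounding the flows to $K$ values and learning each separately costs $\sqrt{KT}+T/K$, which gives $T^{2/3}$ again.

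**Comparison with other routing work.** RLCAR allows fully adversarial flows and uses much less space than we do. Awerbuch & Kleinberg (2004) study trip-time feedback, but compete with the best fixed path. Our benchmark is the best path for each realized flow vector.

**Techniques we build on.** Our model follows smoothed analysis (Spielman & Teng, 2004), which Kannan et al. (2018) applied to linear contextual bandits. We use multiscale confidence sets in the style of Dümbgen (2003) and the ironing of Myerson (1981). Splitting an integral according to local sample size is an idea of Han et al. (2020). That decisions can converge faster than predictions is also a theme in calibration (Hu & Wu, 2024). The proof of Theorem 1.2 uses the threshold argument of the isolation lemma (Mulmuley et al., 1987) and a charging step from Kveton et al. (2015).

## 2 DESCRIPTION OF THE ALGORITHM

### 2.1 INTUITION BEHIND THE ALGORITHM

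Consider two parallel edges whose congestion functions have slope about $s$. To hide a bump of height $\varepsilon\le s$ without violating monotonicity, the adversary must give it width about $\varepsilon/s$. The bump goes undetected if $T(\varepsilon/s)\varepsilon^2\approx1$.

If both edges carry the same flow, their costs can be within $\varepsilon$ on every step. The regret is then $T\varepsilon$, which is $T^{2/3}$ for $s=1$. If the flows are independent, the costs are that close with probability only $\varepsilon/s$. The regret becomes $T\varepsilon^2/s\approx1/\varepsilon\le\sqrt T$. Steep functions are hard to estimate, but they also spread out the costs, so the errors seldom matter.

To turn this heuristic into a bound for every network, we work with the integral $F_e(q)=\int_0^qf_e$. Fix the flows on all other edges. Edge $e$ is then used exactly when its flow is below some threshold $q$, and for a uniform flow its expected contribution to the cost is $F_e(q)$. This integral can be estimated at rate $T^{-1/2}$, although $f_e$ cannot.

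We therefore underestimate $F_e$, and route using the derivative of the underestimate. The resulting edge weights may exceed the true costs at some flows. Independence guarantees that the shortest path length is still underestimated in expectation.

### 2.2 OUR COST ESTIMATION SCHEME

For each edge, split $[0,1)$ into $\phi$ *zones* $[j/\phi,(j+1)/\phi)$. A flow $x$ in zone $j$ has *position* $u=(3^{\phi x-j}-1)/2\in[0,1)$. In this coordinate every $\phi$-smooth density is nonincreasing, which lets one estimate be optimistic for all of them at once.

Let $B$ be the smallest power of two with $B\ge mT$, and split the positions into $B$ equal *buckets*. A *grid point* is a multiple of $1/B$. A *grid interval* is a union of consecutive buckets, and a *step function* is a function that is constant on buckets.

Each zone stores its observations $(u,c)$. Let $n(I)$ be the number with $u\in I$, and let $\alpha$ be a sufficiently large absolute constant. The zone's confidence set $\mathcal C$ consists of the nondecreasing step functions $h:[0,1)\to[0,1]$ with
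$$\Big|\sum_{(u,c):\,u\in I}(c-h(u))\Big|\le\alpha\big(\sqrt{\Lambda n(I)}+\Lambda\big)\quad\text{for every grid interval }I.$$

### 2.3 DEFINING THE ALGORITHM

All our algorithms break ties between paths by a fixed order, for example the lexicographic order on their edge-incidence vectors.

**Algorithm 1.** On each step $t$:

1. For each edge $e$, find the zone and position $u$ of $x_e^t$. Give $e$ the weight $g(u)$, where $g$ is returned by ESTIMATE for that zone.
2. Select the shortest path $p_t\in P_t$ for these weights.
3. Store each new observation in its zone.

**Function** ESTIMATE:

1. If $\mathcal C$ is empty, return $g=0$.
2. For each grid point $q$, solve the linear program $\underline F(q)=\min_{h\in\mathcal C}\int_0^qh$.
3. Let $G$ be the greatest convex function on $[0,1]$ with $G\le\underline F$ at the grid points.
4. Return the right derivative $g=G'$.

The output is always a nondecreasing step function. It is nonnegative because $\underline F\ge0=\underline F(0)$. Each step takes time polynomial in $m$ and $T$.

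**Algorithm 2.** Select the shortest path for the weights
$$\ell_e^t=\max\Big\{0,\ \max_j\big(\bar c_j-\alpha\sqrt{\Lambda/j}\big)\Big\}.$$
Here $\bar c_j$ is the average of the $j$ past observations of $e$ whose flows are the largest ones below $x_e^t$, and $j$ ranges over the values for which this is defined.

The algorithm for trip-time feedback is given in Appendix D.

## 3 CONCLUSION

We showed that independent fluctuations in the flows remove the nonparametric cost of learning monotone congestion functions, and we determined the minimax regret for smooth flows up to logarithms.

Several questions remain. There is a gap of $\sqrt k$ for bounded flows. Our algorithm for trip-time feedback is not known to be efficient, and we do not claim that its dependence on $k$ and $m$ is optimal. It would also be useful to allow fluctuations that are correlated between neighboring edges.

## A PROOF OF THEOREM 1.1

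Throughout, $\lesssim$ hides absolute constants. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on everything up to and including the adversary's choice at step $t$. In the upper bounds we assume $\phi\le T$, since otherwise they follow from $R_T\le kT$.

Our first lemma is the concentration bound used in all the upper bounds.

**Lemma A.1.** *Let $X_1,\dots,X_t$, with $t\le T$, be martingale differences with $|X_s|\le R$. Let $V$ be the sum of their conditional variances. Then $|\sum_sX_s|\lesssim\sqrt{\Lambda V}+R\Lambda$, except with probability $\exp(-20\Lambda)$.*

*Proof.* Freedman's inequality (1975) states that
$$\Pr\Big[\big|\textstyle\sum_sX_s\big|\ge y,\ V\le v\Big]\le2\exp\big(-y^2/(2v+2Ry/3)\big).$$
Take a union bound over $v=2^iR^2$ for $0\le i\le\lceil\log_2T\rceil$. □

The next lemma describes how the selected path depends on one edge.

**Lemma A.2.** *Fix the request and all weights except the weight $y$ of edge $e$. The shortest path length is $\min(A+y,A')$ for constants $A,A'$, one of which may be infinite. If $e$ is selected at weight $y$, then the same path is selected at every smaller weight.*

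*Proof.* Neither the best path through $e$ nor the best path avoiding $e$ depends on $y$. The selected path is one of the two, and lowering $y$ shortens only the first. □

We will also use the following fact. Let $\psi:I\to[0,c]$ be a monotone step function on a grid interval, and let $\sigma$ be a signed measure. Since $\psi=\int_0^c\mathbf 1[\psi>y]\,dy$,
$$\Big|\int_I\psi\,d\sigma\Big|\le c\max_{I'\subseteq I}|\sigma(I')|,\tag{1}$$
where $I'$ ranges over grid intervals.

Now fix an edge $e$ and one of its zones. Write $f$ for $f_e$ as a function of position. Let $f^-\le f$ be the step function that agrees with $f$ at the left endpoint of each bucket, and let $F(q)=\int_0^qf^-$.

Let $\rho_t$ be the sub-probability density of the event that $x_e^t$ lies in this zone at position $u$. It is proportional to $\nu_e^t(x)3^{-\phi x}$ and has integral at most $1$. Since $\ln3>1$ and $3\exp(1)<9$,
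$$\rho_t\text{ is nonincreasing},\qquad\rho_t(0)\le9\rho_t(u)\ \text{ for all }u,\qquad\rho_t\le9.\tag{2}$$
The increments of $f_e$ over all buckets of all zones sum to at most $1$, so
$$\sum_{\text{zones of }e}\int(f-f^-)\rho_t\le9/B.\tag{3}$$
From now on we replace $\rho_t$ by its average on each bucket. This preserves (2) and all integrals against step functions.

Let $\mathcal C_t,\underline F_t,G_t,g_t,n_t$ be the objects of Section 2 for this zone at the start of step $t$. By Lemma A.2, the positions at which $e$ would be selected form an interval $[0,q_t)$. The threshold $q_t$ depends on the other edges' flows, but not on $x_e^t$. It is $0$, $1$, or a jump point of $g_t$. Define
$$\pi_t(u)=\rho_t(u)\Pr_t[u<q_t],\qquad N_t=\sum_{s<t}\pi_s,\qquad M_t=9+N_t.$$
These are nonincreasing step functions. By independence, $\int_I\pi_t$ is the conditional probability that step $t$ stores an observation in the grid interval $I$. Write $N_t(I)=\int_IN_t$.

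Call step $t$ *good* if, in every zone of every edge, $f^-\in\mathcal C_t$ and
$$|n_t(I)-N_t(I)|\lesssim\sqrt{\Lambda N_t(I)}+\Lambda\quad\text{for all grid intervals }I,\tag{4}$$
with the constant from Lemma A.1. This event is determined before step $t$.

**Lemma A.3.** *With probability at least $1-1/(mT)$, all steps are good.*

*Proof.* Fix a zone, $I$ and $t$. Let $Z_s$ indicate that step $s$ stores an observation $(u_s,c_e^s)$ in $I$. Lemma A.1 applied to $Z_s-\mathbb E_sZ_s$ gives (4), which implies $N_t(I)\lesssim n_t(I)+\Lambda$.

Next, let $X_s=Z_s(c_e^s-f^-(u_s))$. Then $|X_s|\le2$ and $\mathbb E_sX_s^2\le4\int_I\pi_s$. By (3), $0\le\mathbb E_sX_s\le9/B$. Lemma A.1 gives
$$\Big|\sum_{s<t}X_s\Big|\lesssim\sqrt{\Lambda N_t(I)}+\Lambda\lesssim\sqrt{\Lambda n_t(I)}+\Lambda.$$
Thus $f^-$ satisfies the constraint for $I$ if $\alpha$ is large enough. A union bound over at most $2m\phi B^2T$ events completes the proof. □

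The next lemma shows that all functions in the confidence set have nearly the same integrals.

**Lemma A.4.** *There is an absolute constant $C$ such that on a good step, for all $h\in\mathcal C_t$ and all grid points $q$,*
$$\Big|\int_0^q(f^--h)\Big|\le w_t(q):=C\Lambda\Big(\int_0^q\frac{du}{M_t(u)}\Big)^{1/2}.$$

*Proof.* Drop the subscript $t$ and put $D=f^--h$. Both functions lie in $\mathcal C$. With (4), this bounds the sum of $D$ over the observations in any grid interval $I$ by $O(\sqrt{\Lambda N(I)}+\Lambda)$ in absolute value.

Let $\sigma$ be the counting measure of the observed positions minus $N\,du$. Applying (1) and (4) separately to $f^-$ and $h$ gives the same bound for $|\int_ID\,d\sigma|$. Since $M=N+9$ and $|D|\le1$,
$$\Big|\int_IDM\Big|\lesssim\sqrt{\Lambda N(I)}+\Lambda.$$

The function $M$ is monotone with values in $[9,9T]$. Hence $[0,q)$ splits into $O(\Lambda)$ grid intervals, on each of which $K\le M<2K$ for some $K$. On such an interval $I$, apply (1) with $\psi=1/M$ and the measure $DM\,du$:
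$$\Big|\int_ID\Big|\lesssim\sqrt{\Lambda|I|/K}+\Lambda/K.$$
If $\Lambda/K\le|I|$, the first term dominates. Otherwise, $|\int_ID|\le|I|\le\sqrt{\Lambda|I|/K}$. In both cases $|\int_ID|\lesssim(\Lambda\int_I1/M)^{1/2}$. Cauchy–Schwarz over the $O(\Lambda)$ intervals proves the lemma. □

We next transfer this bound to the weights $g_t$ and the unknown density $\rho_t$.

**Lemma A.5.** *On a good step, $\int_0^q(f^--g_t)\rho_t\ge0$ for every grid point $q$. Furthermore,*
$$\int_0^{q_t}(f^--g_t)\rho_t\le\rho_t(0)\,w_t(q_t).$$

*Proof.* Since $\rho_t$ is nonincreasing, each set $\{\rho_t>y\}$ is an interval $[0,v_y)$. As $F(0)=G_t(0)=0$,
$$\int_0^q(f^--g_t)\rho_t=\int_0^{\rho_t(0)}(F-G_t)\big(\min(q,v_y)\big)\,dy.\tag{5}$$
Because $f^-\in\mathcal C_t$, we have $G_t\le\underline F_t\le F$ at grid points. This proves the first claim.

Call $0$, $1$ and the jump points of $g_t$ *corners*. At a corner $v$, the convex minorant satisfies $G_t(v)=\underline F_t(v)$, so $(F-G_t)(v)\le w_t(v)$ by Lemma A.4. Between consecutive corners, $G_t$ is linear and $F$ is convex, so $F-G_t$ is maximized at a corner. Since $q_t$ is a corner and $w_t$ is nondecreasing, $F-G_t\le w_t(q_t)$ on $[0,q_t]$. Now use (5). □

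We can now prove optimism. Write $g_e^t(x)$ for the weight that Algorithm 1 would give edge $e$ at flow $x$ on step $t$.

**Lemma A.6.** *On a good step, $\mathbb E_t\sum_{e\in p_t}g_e^t(x_e^t)\le\mathbb E_tc_t^*$.*

*Proof.* Fix $\tau\in\mathbb R$ and a zone of $e$, and let $[0,q)=\{f^-\le\tau\}$. By Lemma A.5,
$$\int\min(g_t,\tau)\rho_t\le\int_0^qg_t\rho_t+\tau\int_q^1\rho_t\le\int\min(f^-,\tau)\rho_t.$$
Summing over zones and using $f^-\le f$ gives
$$\mathbb E_t\min(g_e^t(x_e^t),\tau)\le\mathbb E_t\min(f_e(x_e^t),\tau).\tag{6}$$
The functions are bounded, so (6) also holds for $\tau=\infty$.

Now replace the true costs $f_e$ by the weights $g_e^t$, one edge at a time. When replacing edge $e$, condition on all other flows. By Lemma A.2, the shortest path length is either constant or of the form $A+\min(y,\tau)$ in the weight $y$ of $e$. By independence, the conditioning does not change the law of $x_e^t$. Thus (6) shows that no replacement increases the expected shortest path length. □

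It remains to sum the errors over time.

*Proof of Theorem 1.1.* By Lemma A.3, steps that are not good contribute at most $1$ to the regret. On a good step, (3) and Lemmas A.5 and A.6 give
$$\mathbb E_t[c_t-c_t^*]\le\frac{9m}B+\sum_{e,\text{ zones}}\mathbb E_t\int_0^{q_t}(f^--g_t)\rho_t\le\frac{9m}B+\sum_{e,\text{ zones}}\mathbb E_t\big[\rho_t(0)w_t(q_t)\big].$$
Let $\bar u$ be the right endpoint of the bucket containing $u$. For each zone, define
$$a_t=\int_0^{q_t}\rho_t,\qquad b_t=\int_0^{q_t}\frac{\rho_t(u)}{M_t(u)\,\bar u}\,du.$$
If $q_t>0$, then (2) gives $\rho_t(0)\le9a_t/q_t$. Also $\bar u\le q_t$ for $u<q_t$. Therefore
$$\rho_t(0)^2\int_0^{q_t}\frac1{M_t}\le\frac{9a_t}{q_t}\cdot9\int_0^{q_t}\frac{\rho_t}{M_t}\le81\,a_tb_t.$$
Hence $\rho_t(0)w_t(q_t)\lesssim\Lambda\sqrt{a_tb_t}$, which also holds if $q_t=0$.

The sum of $\mathbb E_ta_t$ over all edges and zones is the expected number of edges in $p_t$, so it is at most $k$. Since $\pi_t\le9\le M_t$, for every $u$ we have
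$$\sum_t\frac{\pi_t(u)}{M_t(u)}\le2\sum_t\ln\frac{M_{t+1}(u)}{M_t(u)}\le2\ln(1+T).$$
Thus, in each of the $m\phi$ zones,
$$\sum_t\mathbb E_tb_t=\int_0^1\sum_t\frac{\pi_t(u)}{M_t(u)}\,\frac{du}{\bar u}\le2\ln(1+T)(1+\ln B)\lesssim\Lambda^2.$$
By Cauchy–Schwarz, $R_T\lesssim1+\Lambda\sqrt{kT\cdot m\phi\Lambda^2}$. □

## B PROOF OF THEOREM 1.2

Algorithm 2 uses only the order of the flows on each edge. Applying the distribution function of $\mu_e$, we may therefore assume that all flows have Lebesgue density at most $\phi$.

We first check that the estimates are valid.

**Lemma B.1.** *With probability at least $1-1/(mT)$, the following holds for all edges and times. Any $j$ observations that are consecutive in flow order have average noise at most $\alpha\sqrt{\Lambda/j}$ in absolute value.*

*Proof.* Divide $[0,1]$ into $H=(4mT)^6$ equal cells. Two flows of the same edge share a cell with probability at most $mT^2\phi/H$. If this does not happen, every consecutive set consists of all the observations in some interval of cells.

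For a fixed edge, time and interval, apply Lemma A.1 to the noise, conditioning at each step on the flows and the selected path. If the interval holds $j$ observations, their average noise is $O(\sqrt{\Lambda/j}+\Lambda/j)$. It is also at most $1$, and hence is $O(\sqrt{\Lambda/j})$. Take a union bound over at most $mTH^2$ choices. □

Fix an edge $e$ and $\varepsilon\in(0,1/2]$, and let $n_0=\lceil16\alpha^2\Lambda/\varepsilon^2\rceil$. The *bands* of $e$ are the nonempty intervals $f_e^{-1}([i\varepsilon/2,(i+1)\varepsilon/2))$ for integers $i$. Let $\tau_e^t=A'-A$ be the threshold from Lemma A.2 for the true costs. It does not depend on $x_e^t$.

Call step $t$ *$(e,\varepsilon)$-critical* if:

- $e\in p_t$;
- $f_e(x_e^t)\in[\tau_e^t,\tau_e^t+4k\varepsilon]$; and
- fewer than $n_0$ past observations of $e$ lie below $x_e^t$ in its band.

The next lemma shows that critical steps are rare.

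**Lemma B.2.** *The expected number of $(e,\varepsilon)$-critical steps is $O(\varepsilon^{-1}\sqrt{\Lambda k\phi T})$.*

*Proof.* For each band, let $\xi$ be its $n_0$-th smallest observed flow, or its right endpoint if it has fewer observations. The value $\xi$ never increases, and a critical step has $x_e^t\le\xi$. Fix $a>0$.

Case 1: $x_e^t\in[\xi-a,\xi]$. Given the past and the other flows, at most $8k+2$ bands contain a flow with cost in $[\tau_e^t,\tau_e^t+4k\varepsilon]$. By independence, a critical step of this kind has conditional probability at most $(8k+2)\phi a$.

Case 2: $x_e^t<\xi-a$. After $jn_0$ such steps in a band $I$, its value $\xi$ has dropped by at least $ja$. A further such step then requires $(j+1)a<|I|$. So the band has at most $n_0|I|/a$ of them, and all bands together have at most $n_0/a$.

The expected total is at most $(8k+2)\phi aT+n_0/a$. Take $a=\sqrt{n_0/(k\phi T)}$. □

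*Proof of Theorem 1.2.* The failure event of Lemma B.1 contributes at most $1$. Outside it, monotonicity gives $d_e:=f_e(x_e^t)-\ell_e^t\in[0,1]$.

Let $p^*$ be an optimal path on step $t$, and let $\Delta=c_t-c_t^*$. Since $p_t$ is shortest for the weights $\ell_e^t$, we have $\Delta\le\sum_{e\in p_t\setminus p^*}d_e$. Terms smaller than $\Delta/(2k)$ contribute at most $\Delta/2$, so
$$\Delta\le2\sum_{e\in p_t\setminus p^*}d_e\,\mathbf 1[d_e\ge\Delta/(2k)].$$
Over all steps, terms with $d_e\le1/T$ contribute at most $2k$.

For any other nonzero term, choose a power of two $\varepsilon$ with $\varepsilon<d_e\le2\varepsilon$. There are $O(\Lambda)$ possible values. We claim that the step is $(e,\varepsilon)$-critical.

Since $e\in p_t\setminus p^*$, the best path avoiding $e$ costs $c_t^*$. The best path through $e$ costs between $c_t^*$ and $c_t^*+\Delta$. Hence $0\le f_e(x_e^t)-\tau_e^t\le\Delta\le4k\varepsilon$.

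If $n_0$ observations lay below $x_e^t$ in its band, then taking $j=n_0$ in the algorithm would give $d_e\le\varepsilon/2+2\alpha\sqrt{\Lambda/n_0}\le\varepsilon$. This is a contradiction, and the claim follows.

By Lemma B.2, each pair $(e,\varepsilon)$ contributes $O(\sqrt{\Lambda k\phi T})$ in expectation. There are $O(m\Lambda)$ pairs. □

## C PROOF OF THEOREM 1.3

The network consists of $k$ stages in series, each with $n=\lfloor m/k\rfloor\ge2$ parallel edges. Every request crosses all stages, so the regret is the sum of the regrets of the stages. Observations are independent Bernoulli variables with means $f_e(x_e^t)$.

Both constructions use $J$ phases of $S=\lfloor T/J\rfloor$ steps, and we ignore any remaining steps. Set
$$\varepsilon=\tfrac18\sqrt{n/S},\qquad\theta_j=\tfrac14+\tfrac j{2J}\quad(1\le j\le J).$$
In both cases the hypothesis on $T$ gives $T\ge nJ^3$, so $\varepsilon\le1/(8J)$.

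There are $J$ disjoint flow intervals, called *plateaus*. On the $j$-th plateau, each $f_e$ is constant, with value $\theta_j$ or $\theta_j-\varepsilon$. Between plateaus it is linear. All means lie in $[1/4,3/4]$, where Bernoulli laws whose means differ by $\varepsilon$ have KL divergence at most $6\varepsilon^2$. We choose the functions at random and bound the average regret.

*Proof of (a).* Let $J=\max(1,\lfloor\phi/(16\Lambda)\rfloor)$. Plateau $j$ has center $y_j=(j-1/2)/J$ and radius $1/(4J)$, except that for $J=1$ it is all of $[0,1]$. Extend the functions as constants beyond the outer plateaus. Independently for each stage and plateau, one uniformly random *special* edge takes the lower value. The functions are nondecreasing and $3$-Lipschitz.

In phase $j$, all flows have density proportional to $\exp(-\phi|x-y_j|)$. Each misses plateau $j$ with probability at most $\exp(-4\Lambda)$. Conditioning all flows to hit their plateaus thus changes the regret by at most $kT\cdot mT\exp(-4\Lambda)\le1/256$.

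After this conditioning, each stage in each phase is a separate $n$-armed bandit, and we use the argument of Auer et al. (2002). Fix all other special edges. Let $S_i$ count the uses of edge $i$ in this stage and phase. Let $\mathbb E_i$ refer to the instance where $i$ is special, and $\mathbb E_0$ to the one where no edge is. The chain rule and Pinsker's inequality give
$$\frac1n\sum_i\mathbb E_iS_i\le\frac1n\sum_i\Big(\mathbb E_0S_i+S\sqrt{3\varepsilon^2\,\mathbb E_0S_i}\Big)\le\frac Sn+S\sqrt{\frac{3\varepsilon^2S}n}\le\frac{3S}4.$$
Each stage and phase therefore contributes at least $\varepsilon S/4=\sqrt{nS}/32$. The total is $\Omega(k\sqrt{nJT})=\Omega(\sqrt{km\phi T/\Lambda})$. □

*Proof of (b).* Let $J=\lfloor n\phi/4\rfloor\ge1$, and let plateau $j$ be $[\frac{2j-2}{4J},\frac{2j-1}{4J}]$. Each edge takes the lower value on each plateau according to an independent fair bit. Set $f_e=3/4$ on $[1/2,1]$ and interpolate linearly. The functions are again nondecreasing and $3$-Lipschitz.

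In phase $j$, each flow is uniform on plateau $j$ with probability $1/n$, and uniform on $[1/2,1]$ otherwise. Its density is at most $\max(4J/n,2)\le\phi$.

Fix a stage and a step. With probability $\frac12(1-1/n)^{n-1}\ge1/6$, exactly two of its edges are on the plateau. Their bits differ with probability $1/2$. Condition on this, on the current flows, and on all other bits. Two equally likely assignments remain.

Even if past observations of all edges are revealed, at most $2S/n$ of them in expectation distinguish these assignments. The KL divergence is at most $12\varepsilon^2S/n=3/16$, so the total variation distance is below $1/2$. The algorithm thus misses the cheaper of the two edges with probability at least $1/4$, and then loses at least $\varepsilon$.

The total regret is $\Omega(kJS\varepsilon)=\Omega(k\sqrt{nJT})=\Omega(m\sqrt{\phi T})$. □

## D PROOF OF THEOREM 1.4

We learn the shape of each $f_e$ from statistics in which the other edges cancel. This leaves $O(m\Lambda)$ unknown averages, which we treat as a linear bandit.

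Here there are no zones, and the $B=2^b$ buckets divide the flow range directly. On step $t$ the algorithm chooses a tuple $g^t=(g_e^t)$ of nondecreasing $[0,1]$-valued step functions without looking at the current flows. It then selects the shortest path for the weights $g_e^t(x_e^t)$.

By Lemma A.2, $e\in p_t$ exactly when $x_e^t<q_e^t$, where the grid point $q_e^t$ is computed from the other flows. For any fixed tuple $g$, define
$$L_t(g)=\sum_e\mathbb E_t\int_0^{q_e^t}g_e,\qquad V_t(g)=\mathbb E_t\min_{p\in P_t}\sum_{e\in p}g_e(x_e^t).$$
The algorithm can evaluate both functionals. By independence,
$$L_t(f)=\mathbb E_tc_t=\mathbb E_tY_t,\qquad L_t(g^t)=V_t(g^t),\qquad\sum_e\mathbb E_tq_e^t\le k.$$

For a grid point $q>0$, let $z=z(q)$ be the largest power of two with $z\le q$. The binary expansion of $q$ partitions $[z,q)$ into a set $\mathcal D(q)$ of at most $b$ dyadic intervals. For each such interval $I$, put $z_I=z$, which depends only on $I$, and
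$$h_I=\mathbf 1_I-\frac{|I|}{z_I}\mathbf 1_{[0,z_I)}.$$
Then $\int h_I=0$, $|h_I|\le1$, $\int|h_I|=2|I|$, and
$$\mathbf 1_{[0,q)}=\frac qz\mathbf 1_{[0,z)}+\sum_{I\in\mathcal D(q)}h_I.\tag{7}$$
Set $\mathcal D(0)=\emptyset$ and $z(0)=0$. Let $n_t(e,I)$ count the steps $s<t$ with $I\in\mathcal D(q_e^s)$.

Let $d=m(b+1)$, and define $v_t\in\mathbb R^d$ by
$$v_t(e,z)=\mathbb E_t\big[q_e^t\,\mathbf 1[z(q_e^t)=z]\big],\qquad z\in\{1/B,2/B,4/B,\dots,1\}.$$
Its entries lie in $[0,1]$ and sum to at most $k$, so $\|v_t\|_2^2\le k$. Put $A_t=k\,\mathrm{Id}+\sum_{s<t}v_sv_s^\top$, and write $\|v\|_A^2=v^\top Av$. Note that $\det A_{T+1}/\det A_1\le(1+T)^d$.

**Algorithm 3.** Let $\mathcal C_t$ be the set of tuples $g$ of nondecreasing $[0,1]$-valued step functions satisfying
$$\Big|\sum_{s<t:\ I\in\mathcal D(q_e^s)}\Big(h_I(x_e^s)Y_s-\int h_Ig_e\Big)\Big|\le\alpha k\Big(\sqrt{\Lambda|I|\,n_t(e,I)}+\Lambda\Big)\quad\text{for all }e,I,\tag{8}$$
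$$\Big\|\sum_{s<t}v_s\big(Y_s-L_s(g)\big)\Big\|_{A_t^{-1}}\le\alpha k\sqrt{d\Lambda}.\tag{9}$$
Choose $g^t\in\mathcal C_t$ minimizing $V_t$, or $g^t=0$ if the set is empty.

Let $\bar f$ be obtained by averaging each $f_e$ on buckets. We first show that it stays feasible.

**Lemma D.1.** *With probability at least $1-1/(mT)$, we have $\bar f\in\mathcal C_t$ for all $t$.*

*Proof.* The left sides of (8) and (9) are the same for $f$ and $\bar f$.

For (8), condition on the past and on all flows at step $s$ other than $x_e^s$. If $I\in\mathcal D(q_e^s)$, then $h_I$ is supported in $[0,q_e^s)$. On that interval the selected path is fixed and contains $e$, by Lemma A.2. Since $\int h_I=0$, the costs of its other edges cancel, and $h_I(x_e^s)Y_s$ has conditional mean $\int h_If_e$. It is bounded by $2k$ and has conditional variance at most $8k^2|I|$. Lemma A.1 and a union bound give (8).

For (9), we use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $v_s$ and martingale differences $|\zeta_s|\le R$, it states that with probability at least $1-\delta$, for all $t$,
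$$\Big\|\sum_{s<t}v_s\zeta_s\Big\|_{A_t^{-1}}^2\le R^2\ln\frac{\det A_t}{\delta^2\det A_1}.$$
Apply this with $\zeta_s=Y_s-L_s(f)$, $R=3k$ and $\delta=1/(2mT)$. □

The next lemma bounds the total uncertainty about the shapes. Define
$$\omega_s(e,I)=k\sqrt{\frac{\Lambda|I|}{n_s(e,I)+1}},\qquad W_s=\mathbb E_s\sum_e\sum_{I\in\mathcal D(q_e^s)}\omega_s(e,I),\qquad Z^2=\sum_{s\le T}W_s^2.$$

**Lemma D.2.** $\mathbb EZ^2\lesssim k^3m\Lambda^5$.

*Proof.* We have $\mathbb E_s\sum_e\sum_{I\in\mathcal D(q_e^s)}z_I\le bk$. By Cauchy–Schwarz,
$$W_s^2\le bk\;\mathbb E_s\sum_e\sum_{I\in\mathcal D(q_e^s)}\frac{k^2\Lambda|I|}{z_I\,(n_s(e,I)+1)}.$$
Sum over $s$ and take expectations. Each occurrence of $(e,I)$ increments its counter, so the reciprocals $1/(n_s(e,I)+1)$ sum to at most $1+\ln T$. Intervals of one length with the same $z_I$ are disjoint subsets of $[z_I,2z_I)$, so $\sum_I|I|/z_I\le b^2$. Since $b\lesssim\Lambda$, the lemma follows. □

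*Proof of Theorem 1.4.* By Lemma D.1, steps with $\bar f\notin\mathcal C_t$ contribute at most $1$. Consider any other step $t$, and put $D=f-g^t$. Since $\int|f_e-\bar f_e|\le1/B$, we have $V_t(g^t)\le V_t(\bar f)\le V_t(f)+m/B$. Hence
$$\mathbb E_t[c_t-c_t^*]\le L_t(D)+m/B.$$

Both $\bar f$ and $g^t$ satisfy (8). If $n=n_t(e,I)\ge1$, this gives $|\int h_ID_e|\lesssim k\sqrt{\Lambda|I|/n}+k\Lambda/n$. We also always have $|\int h_ID_e|\le2|I|$. Combining these as in Lemma A.4,
$$\Big|\int h_ID_e\Big|\lesssim\omega_t(e,I)\le\omega_s(e,I)\quad\text{for all }s\le t.$$
Define $\theta(e,z)=z^{-1}\int_0^zD_e\in[-1,1]$. By (7),
$$L_s(D)=\langle v_s,\theta\rangle+r_s,\qquad|r_s|\lesssim W_s\quad\text{for all }s\le t.$$
Therefore
$$A_t\theta=k\theta+\sum_{s<t}v_sL_s(D)-\sum_{s<t}v_sr_s.$$

We bound the three terms in the norm $\|\cdot\|_{A_t^{-1}}$. The first is at most $\sqrt{kd}$. The second is at most $2\alpha k\sqrt{d\Lambda}$, because $\bar f$ and $g^t$ both satisfy (9). The third is at most $(\sum_{s<t}r_s^2)^{1/2}\lesssim Z$, because $\sum_{s<t}v_sv_s^\top\preceq A_t$. Thus $\|\theta\|_{A_t}\lesssim k\sqrt{d\Lambda}+Z$, and
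$$L_t(D)\lesssim\|v_t\|_{A_t^{-1}}\big(k\sqrt{d\Lambda}+Z\big)+W_t.$$

Finally, $\|v_t\|_{A_t^{-1}}\le1$ and $\det A_{t+1}=(1+\|v_t\|_{A_t^{-1}}^2)\det A_t$. It follows that $\sum_t\|v_t\|_{A_t^{-1}}^2\le2d\ln(1+T)$. Summing over $t$, and using Cauchy–Schwarz and Lemma D.2,
$$R_T\lesssim1+\sqrt{d\Lambda T}\,\big(k\sqrt{d\Lambda}+\mathbb EZ\big)\lesssim\Lambda^{7/2}k^{3/2}m\sqrt T.\qquad\square$$
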